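# Lower bounds for iterative impulse noise removal with the Huber potential

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Gao and Wu proved global convergence of a conjugate gradient method and applied it to the Huber functional of two-phase impulse noise removal. We ask how fast this functional can be minimized when the Huber parameter $\alpha$ lies in $[10,12]$. With $c$ noisy pixels, their method converges linearly, with worst-case factor $1-\Theta(c^{-2})$. Our main result is an 8-bit $n\times n$ image, with a specially chosen noise set, whose minimizer has $2^{\Omega(n/\log n)}$ affine pieces as a function of $\alpha$. Consider methods that use polynomially many sign tests of polynomial degree and $O(\log n)$ bits of freely chosen parameters per iteration. To reach accuracy $2^{-n}$ on this image for half of the values of $\alpha$, they need $\Omega(n/\log^2 n)$ iterations if their updates are affine, and $\Omega(\sqrt n/\log n)$ if their updates are rational of polynomial degree. These bounds are unconditional and allow Newton steps and preconditioning. The same construction shows that comparing a restored pixel exactly with a gray level is P-complete at $\alpha=10$.

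**KEYWORDS:** image processing, two-phase method, Huber function, conjugate gradient method, solution path, lower bound

**MSC2020:** 65K05 90C25 90C60 68Q17

## INTRODUCTION

Salt-and-pepper noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan et al [1] first locates the set $\mathscr N$ of damaged pixels and then fills them in variationally. In its smooth form [2], the second phase minimizes

$$\mathscr F_\alpha(u)=\sum_{\{p,q\}}\varphi_\alpha(u_p-u_q),\qquad u\in\mathbb R^{\mathscr N}.\tag{1}$$

The sum runs over horizontally or vertically adjacent pixels, written $p\sim q$, of which at least one is in $\mathscr N$. At a clean pixel $q\notin\mathscr N$, the value $u_q$ is the observed one. We write $c=|\mathscr N|$ and take the Huber function

$$\varphi_\alpha(t)=\begin{cases}t^2/(2\alpha),&|t|\le\alpha,\\ |t|-\alpha/2,&|t|>\alpha.\end{cases}$$

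Many conjugate gradient (CG) methods have been applied to the second phase [3–6]. Gao and Wu [5] proved $\liminf\|g_k\|=0$ for the gradients of their method and tested it on (1) with $\alpha=10$. They proposed varying one of its parameters to gain speed. General error bounds for piecewise quadratic functions [7] lead to linear convergence, with constants that depend on the data. One might hope for much more, because (1) reduces to a linear system once the active piece of every term is known. Finite continuation and Newton methods for Huber regression rest on this fact [8, 9].

In this paper, we establish limits on such improvements. Theorem 1 gives the worst-case linear rate of the method of [5], uniformly in the data. Theorem 2, the main result, gives an image whose solution path is exponentially complicated. It yields iteration lower bounds even for methods that solve a linear system on the whole image at every step. Theorem 3 gives P-completeness of the exact problem.

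Exponential paths are known for support vector machines [10], the lasso [11] and parametric network flows [12, 13]. The nested Braess networks of Klimm and Warode [13] are closest to our example. On a chain, by contrast, the weighted fused lasso has only quadratically many pieces [14]. The exponential examples rely on freely chosen coefficients of widely different sizes. In our example, the graph is the pixel grid, all weights are equal, and the data are 8-bit integers. We know of no earlier superpolynomial path bound under these restrictions.

Several ingredients are borrowed. The relation between quadratic programs and diode networks is classical [15], and our basic unit is a bridge rectifier. The passage from parametric complexity to iteration bounds follows Mulmuley [16], and the use of a sawtooth follows Telgarsky [17]. Storing a circuit in the digits of one number is an idea of Karloff and Ruzzo [18]. The new step is to make the minimizer of (1) evaluate a prescribed composition of maps $x\mapsto|x|+\theta$, away from their corners.

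## ALGORITHM

In this section, we recall the method of [5] and then describe the class covered by our lower bounds. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1_S$ is the indicator of $S$, and logarithms have base 2.

**Algorithm 1** (Gao and Wu [5])

Step 0. Choose $u_0$, $r\in\mathbb R$, $0<\rho<1$ and $\sigma,\tau>0$. Set $k=0$.

Step 1. Let $g_k=\nabla\mathscr F_\alpha(u_k)$. Stop if $g_k=0$.

Step 2. Let $d_0=-g_0$. For $k>0$, put $y_{k-1}=g_k-g_{k-1}$ and

$$d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^\top}{\|g_k\|^2}\Big)d_{k-1},\qquad \beta_k=\frac{g_k^\top y_{k-1}}{\|g_{k-1}\|^2}-r\frac{\|y_{k-1}\|^2g_k^\top d_{k-1}}{\|g_{k-1}\|^4}.\tag{2}$$

Step 3. Let $s_k$ be the largest of the numbers $\rho^i\min\{1,\tau\|g_k\|^2/\|d_k\|^2\}$, $i=0,1,\dots$, that satisfies

$$\mathscr F_\alpha(u_k+s_kd_k)\le\mathscr F_\alpha(u_k)-\sigma s_k^2\|d_k\|^2.\tag{3}$$

Step 4. Set $u_{k+1}=u_k+s_kd_k$, increase $k$ by one, and return to Step 1.

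In (3) we have removed a stray minus sign printed in [5, Eq. (8)].

The next scheme may be tailored to a fixed image. Its only input is $\alpha$.

**Algorithm 2** (a method of type $(B,D,Q)$, with integers $B\ge0$ and $D,Q\ge1$)

Step 0. The state is a real vector of any finite length, initially an affine function of $\alpha$.

Step 1. Receive $B$ bits, which may depend arbitrarily on $\alpha$.

Step 2. Find the signs of at most $D$ polynomials of degree at most $D$ in the state.

Step 3. Replace the state by a vector of rational functions of it. These have a common denominator, nonzero at the current state, and the numerators and denominator have degree at most $Q$. Return to Step 1.

The polynomials may depend arbitrarily on the image and on all bits and signs obtained so far. One pass through Steps 1–3 is a *round*, and the output is a designated coordinate of the state.

The case $Q=1$ contains all piecewise affine updates. After the $O(c)$ signs of $u_p-u_q\pm\alpha$ are found, $\alpha\nabla\mathscr F_\alpha(u)$ is affine in $(u,\alpha)$, and $\alpha$ times the generalized Hessian is a known matrix. A Newton step therefore takes one round. So does a CG step with any preconditioner determined by these signs, provided its scalar coefficients are stored in $B$ bits. The rule that selects those scalars is unrestricted.

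Exactly computed scalars are covered by $Q>1$. On an $n\times n$ image, each of the following takes $O(1)$ rounds with $B=0$ and $D,Q=n^{O(1)}$:

- formula (2) or a test (3);
- an exact line search, by testing the derivative at all breakpoints on the line;
- the solution of a nonsingular $c\times c$ system stored in the state, by Cramer's rule.

## GLOBAL CONVERGENCE ANALYSIS

The following assumption is used throughout.

**Assumption 1** The set $\mathscr N$ is a nonempty proper subset of a rectangular pixel grid, the clean values lie in $[0,255]$, and $10\le\alpha\le12$.

Then $\mathscr F_\alpha$ is convex and coercive, and its gradient has Lipschitz constant at most $8/\alpha<1$. Its set $\mathscr S$ of minimizers need not be a single point. We call an instance *8-bit* if its clean values are integers.

**Lemma 1** *Let Assumption 1 hold and let $g=\nabla\mathscr F_\alpha(u)$ satisfy $\|g\|_1<1$. Then $\operatorname{dist}(u,\mathscr S)\le\alpha c^2\|g\|$.*

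*Proof:* Let $u^*$ be the minimizer nearest to $u$, and put $e=u-u^*$, extended by zero to the clean pixels. Suppose that two consecutive values $0\le h<h'$ of $e$ satisfy $h'-h>\alpha\|g\|_1$. Let $S=\{p:e_p\ge h'\}$.

For an edge from $p\in S$ to $q\notin S$, write $t=u_p-u_q$ and $t^*=u_p^*-u_q^*$. Then $t-t^*>\alpha\|g\|_1$. Summing the two gradients over $S$ gives the following relations for these edges:

$$\sum\varphi_\alpha'(t^*)=0,\qquad \sum\big(\varphi_\alpha'(t)-\varphi_\alpha'(t^*)\big)\le\|g\|_1.\tag{4}$$

Every term of the second sum is nonnegative. If $t^*\ge-\alpha$, then $t>\alpha$, since otherwise that term alone would exceed $\|g\|_1$. Hence

$$0\le\sum_{t^*\ge-\alpha}\big(1-\varphi_\alpha'(t^*)\big)<1.$$

The remaining edges have $\varphi_\alpha'(t^*)=-1$. By the first relation in (4), the last sum is therefore an integer, so it vanishes.

Thus every edge leaving $S$ has $t^*\ge\alpha$ or $t^*<-\alpha$. It follows that $\mathscr F_\alpha(u^*+s\mathbf 1_S)$ is constant for small $s\ge0$. This gives a minimizer nearer to $u$, a contradiction.

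The same argument applies to the negative values of $e$. Hence $\|e\|_\infty\le c\alpha\|g\|_1$, and $\|e\|\le\alpha c^2\|g\|$. □

**Theorem 1** *Let Assumption 1 hold. Let $\{u_k\}$ be generated by Algorithm 1 from $u_0\in[0,255]^{\mathscr N}$, and put $\Delta_k=\mathscr F_\alpha(u_k)-\min\mathscr F_\alpha$. There is $\eta\in(0,1)$, depending only on $r,\rho,\sigma,\tau$, such that*

$$\Delta_k\le(1-\eta/c^2)^k\Delta_0,$$

*and $u_k$ converges R-linearly to a minimizer. Conversely, for every $c\ge2$ there are an 8-bit instance and such a starting point with*

$$\Delta_k\ge(1-1/c^2)^{2k}\Delta_0>0$$

*for all $k$, even if $r$ is changed at every iteration.*

*Proof:* Step 3 gives $\|y_{k-1}\|\|d_{k-1}\|\le\tau\|g_{k-1}\|^2$. As in [5], formula (2) then yields

$$g_k^\top d_k=-\|g_k\|^2,\qquad \|g_k\|\le\|d_k\|\le K\|g_k\|,\qquad K=1+\tau+|r|\tau^2.$$

Every step of length at most $1/((1+\sigma)K^2)$ satisfies (3). Hence $s_k\ge s_*:=\min\{1,\tau,\rho/(1+\sigma)\}/K^2$, and $\Delta_k-\Delta_{k+1}\ge\sigma s_*^2\|g_k\|^2$.

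If $\|g_k\|_1<1$, convexity and Lemma 1 give $\Delta_k\le\alpha c^2\|g_k\|^2$. Otherwise $\|g_k\|^2\ge1/c$, while $\Delta_k\le\mathscr F_\alpha(u_0)\le1020c$. In both cases $\Delta_k\le1020c^2\|g_k\|^2$, so we may take $\eta=\sigma s_*^2/1020$. The iterates converge R-linearly because $\sigma\|u_{k+1}-u_k\|^2\le\Delta_k$.

For the converse, take a $3\times c$ image with a noisy middle row and clean rows of values 228 and 28. For $\|u-128\|_\infty\le1$, the functional equals a constant plus $\sum_j(u_{j+1}-u_j)^2/(2\alpha)$.

Start with the error $u_0-128$ equal to $\cos(\pi(j-\frac12)/c)$ at position $j$. This is an eigenvector of the Hessian, with eigenvalue $\lambda=4\alpha^{-1}\sin^2(\pi/2c)<c^{-2}$. By induction, all gradients and directions are parallel to it, so (2) gives $d_k=-g_k$. Each iteration multiplies the error by $1-s_k\lambda\ge1-c^{-2}$. □

## CONSTRUCTION OF THE IMAGE

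In this section, gray values are measured from 128. Fix integers $\ell,m$ and real numbers $\theta_1,\dots,\theta_m$ with

$$\ell\ge\ell_0,\qquad 1\le m\le\frac{\ell}{4\log\ell},\qquad|\theta_i|\le2,\tag{5}$$

where $\ell_0$ is a sufficiently large absolute constant. We build an 8-bit instance on $\{-2\ell,\dots,2\ell\}^2$, independent of $\alpha$, whose minimizer evaluates

$$x_0=\alpha-11,\qquad x_i=|x_{i-1}|+\theta_i\quad(1\le i\le m).\tag{6}$$

Let $\psi=\alpha\varphi_\alpha'$, which is the identity clipped to $[-\alpha,\alpha]$. A vector $u$ is a minimizer exactly when its *balance* $\sum_{q\sim p}\psi(u_p-u_q)$ vanishes at every noisy pixel $p$. We shall write the minimizer as a base function $w$ plus a perturbation $v$.

**The diode.** Consider the pattern

$$\begin{array}{cccccccc}
\cdot&\cdot&\cdot&+&\cdot&\cdot&+&\cdot\\
\cdot&\cdot&\cdot&\mathrm P&\cdot&\cdot&\mathrm P&\cdot\\
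+&\cdot&+&\mathrm P&-&\cdot&\mathrm P&+\\
\mathrm O&\mathrm O&\mathrm P&\boxed{\mathrm P}&\boxed{\mathrm M}&\mathrm M&\mathrm O&\mathrm O\\
-&\mathrm M&\cdot&+&\mathrm M&-&\cdot&-\\
\cdot&\mathrm M&\cdot&\cdot&\mathrm M&\cdot&\cdot&\cdot\\
\cdot&-&\cdot&\cdot&-&\cdot&\cdot&\cdot
\end{array}\tag{7}$$

The symbols $+$, $-$ and $\cdot$ are clean pixels of values $100$, $-100$ and $0$. The letters P, M and O are noisy pixels, at which we set $w=\alpha/2$, $-\alpha/2$ and $0$, respectively. The middle row continues at both ends with noisy pixels at which $w=0$.

All balances of $w$ in (7) vanish for every $\alpha\in[10,12]$. In units of $\alpha/2$, those in the left half are:

- along the middle row, $-2+2$, $\;-1+1$, $\;1+1-2$ and $2-2$;
- above it, $-2+2$ and $1+1-2$;
- below it, $-1-1+2$ twice.

The right half is obtained from the left by a half-turn and a change of sign.

Call the boxed M the *anode* and the boxed P the *cathode*. Let $V$ be the value of $v$ at the anode minus its value at the cathode. For $V<2\alpha$,

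$$\psi(\alpha-V)=\alpha-\max\{V,0\}.\tag{8}$$

For the perturbation, this edge is thus a diode with *forward voltage* $V$. It carries the current $\max\{V,0\}$ from anode to cathode.

**The noise set.** Let $J(x,y)=(-y,x)$ and $R_i=\ell+20i$. Declare the following pixels noisy, together with their reflections through the origin:

- ring $i$, namely $\{p:\|p\|_\infty=R_i\}$, for $1\le i\le m$;
- spoke $i$, namely $J^i\{(x,0):R_i\le x\le R_{i+1}\}$, for $0\le i\le m$;
- tail $i$, namely $J^i\{(R_i+10,y):1\le y\le\ell\}$, for $1\le i\le m$.

By (5), these fit inside the image. Put $j_0=(\ell,0)$ and, for $1\le i\le m$,

$$j_i=J^i(R_i+10,0),\qquad a_i^\pm=J^{i-1}(\pm R_i,11),\qquad b_{i-1}^\pm=J^{i-1}(R_i,\pm10).$$

The output pixel is $o=J^m(R_{m+1},0)$, and we set $b_m^\pm=o$. The pixels $a_i^\pm$ and $b_i^\pm$ are called *terminals*.

Place four rotated copies of (7) on ring $i$, with their middle rows along the ring. Their diodes, from anode to cathode, are

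$$\nu b_{i-1}^\nu\longrightarrow a_i^\nu,\qquad -a_i^\nu\longrightarrow-\nu b_{i-1}^\nu\qquad(\nu=\pm).\tag{9}$$

After rotation by $J^{1-i}$, the incoming spokes meet the ring on the left and right, and the outgoing spokes leave at the top and bottom. All four diodes then point upward.

**The clean values.** Take any ring pixel outside the copies of (7) and at distance at least 2 from the spokes. Give its inner clean neighbor the value $100$ and its outer one the value $-100$. At a corner, give one of these values to each of the two outer neighbors.

Give the three clean neighbors of $j_0$ the values $100,-5,-6$, and those of $-j_0$ the opposite values. All other clean values are 0, except for some integers in $[-3,3]$ beside the tails, which are chosen below. On noisy pixels outside the tails and the copies of (7), set $w=0$.

**The linear parts.** Let the *leak* $\mu_p$ of a noisy pixel be the number of its clean neighbors whose value is not $\pm100$. Deleting the diode edges splits the noise set into trees $\mathscr T_i$ and $-\mathscr T_i$, $0\le i\le m$, where $\mathscr T_i$ contains spoke $i$. Reflection through the origin preserves the leaks. On $\mathscr T_i$ define the positive definite matrix

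$$(A_iv)_p=\mu_pv_p+\sum_{q\sim p,\ q\in\mathscr T_i}(v_p-v_q).$$

For $i\ge1$, the two branches of $\mathscr T_i$ leading from the spoke to $a_i^+$ and $a_i^-$ are isomorphic, leaks included. For $i<m$, so are the branches leading to $b_i^+$ and $b_i^-$.

Given signs $\nu_i$, define recursively $G_0=A_0^{-1}$ and

$$Z_i=G_i(b_i^+,b_i^+),\qquad h_i=\frac1{1+Z_{i-1}},\qquad G_i=\big(A_i+h_i\mathbf 1_a\mathbf 1_a^\top\big)^{-1},\quad a=a_i^{\nu_i}.$$

Also put

$$\kappa_i=G_i(b_i^+,j_i),\qquad\gamma_i=h_iG_i(b_i^+,a_i^{\nu_i}),\qquad\Gamma_i=\kappa_0\gamma_1\cdots\gamma_i.$$

By the branch symmetries, the numbers $Z_i,h_i,\kappa_i,\gamma_i$ do not depend on the signs, and $b_i^-$ may replace $b_i^+$ in their definitions. This independence allows one image to work for exponentially many sign patterns.

**Lemma 2** *Let (5) hold.*

*(i) Let $C=A_i^{-1}$ or $G_i$, and $q\in\mathscr T_i$. The function $\phi=C\mathbf 1_q$ is positive and nonincreasing along paths away from $q$. It changes by at most 1 across an edge, and $\phi_p\le1$ whenever $\mu_p\ge1$. Moreover, $1/4\le C(p,p)\le2$ at every terminal $p$.*

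*(ii) For $i\ge1$ and $q\in\{j_i,b_i^+,b_i^-\}$, we have $G_i(a_i^\pm,q)\le G_i(j_i,q)/\ell\le1/\ell$. In particular, $\gamma_i\le\kappa_i/\ell\le1/\ell$.*

*(iii) $2^{-\ell}\le\Gamma_i\le1$ for $0\le i\le m$.*

*Proof:* When $C=G_i$, count $h_i$ as an additional leak.

(i) Positivity holds for the inverse of any irreducible nonsingular M-matrix. Summing the equations for $\phi$ gives $\sum_p\mu_p\phi_p=1$. Summing them over the subtree beyond an edge shows that the drop across that edge equals the subtree's share of this sum. This proves the statements about $\phi$.

Every terminal has a leak of at least 1 or is adjacent in its tree to such a pixel, so $C(p,p)\le2$. The diagonal entries of $C^{-1}$ are at most 4, so $C(p,p)\ge1/4$.

(ii) Let $\phi=G_i\mathbf 1_q$. The path from $q$ to $a_i^\pm$ passes through $j_i$. It then contains an arc of ring $i$ with $2R_i-14\in[\ell,4\ell]$ edges and no leak at its interior pixels. This arc ends at $z=J^{i-1}(\pm R_i,13)$, where $\mu_z=1$.

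On the arc, $\phi$ is affine, so its drop across the last edge is at most $\phi(j_i)/\ell$. By the proof of (i), this drop is at least $\phi(z)\ge\phi(a_i^\pm)$. Finally, $\phi(j_i)\le1$ because $j_i$ has a leak.

(iii) The upper bound follows from (i) and (ii). For the lower bound, let $\phi=G_i\mathbf 1_{b_i^+}$. Its equations give $\phi_p\ge\phi_{p'}/4$ for adjacent pixels of $\mathscr T_i$.

Along the arc in (ii), $\phi$ is affine and positive. It therefore falls by a factor of at most $4\ell$ up to the last pixel but one, and by a further factor of at most 4 on the last edge. The rest of the path from $b_i^+$ to $a_i^\pm$ has at most 33 edges. Since $\phi(b_i^+)\ge1/4$ and $h_i\ge1/3$, we obtain $\gamma_i\ge4^{-37}/\ell\ge\ell^{-2}$.

Similarly, $\kappa_0\ge4^{-31}\ge\ell^{-2}$. Hence $\Gamma_i\ge\ell^{-4m}\ge2^{-\ell}$. □

**The tails.** The tails produce exponentially small sources from integer data. Let $U_0=0$, $U_1=1$ and $U_{k+1}=4U_k-U_{k-1}$, so that $U_{\ell+1}\ge3^\ell$. For $i\ge1$, obtain $\xi_i$ by rounding $\Gamma_i\theta_i/\kappa_i$ toward zero to a multiple of $1/U_{\ell+1}$. Lemma 2 gives

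$$|\xi_i|\le\frac{\Gamma_{i-1}|\theta_i|}{\ell}<\frac18,\qquad\Big|\frac{\kappa_i\xi_i}{\Gamma_i}-\theta_i\Big|\le\Big(\frac23\Big)^\ell.\tag{10}$$

Let $w_k\in[-\frac12,\frac12]$ be $\xi_iU_k$ minus a nearest integer. Then $w_0=w_{\ell+1}=0$, $w_1=\xi_i$ and $w_2=4\xi_i$. For $1\le k\le\ell$, set $w=w_k$ at the tail pixel $J^i(R_i+10,k)$. Give its clean neighbor $J^i(R_i+11,k)$ the value

$$4w_k-w_{k-1}-w_{k+1}.$$

By the recurrence for $U_k$, this is an integer in $[-3,3]$. It is zero for $k=1$, so the neighboring spoke pixel is unaffected. Use the opposite values on the reflected tail.

The instance is now complete. Put $\xi_0=\alpha-11$. The balance of $w$ is $-\xi_i$ at $j_i$, is $\xi_i$ at $-j_i$, and is zero at every other noisy pixel.

**Lemma 3** *Let (5) hold and put $\delta=2^{-\ell/2}$. Suppose that $\alpha\in[10,12]$ and that the sequence (6) satisfies*

$$|x_{i-1}|\ge\max\{2\delta,\ 4|\theta_i|/\ell\}\qquad(1\le i\le m).\tag{11}$$

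*Then $\mathscr F_\alpha$ has a unique minimizer $u^*$, and $|u_o^*-\Gamma_mx_m|\le\Gamma_m\delta$.*

*Proof:* Define

$$X_0=\kappa_0\xi_0,\qquad X_i=\gamma_i|X_{i-1}|+\kappa_i\xi_i.$$

The absolute value is 1-Lipschitz, so (10) gives

$$|X_i/\Gamma_i-x_i|\le m(2/3)^\ell\le\delta.\tag{12}$$

By (10)–(12), $X_{i-1}\ne0$ and $|X_{i-1}|\ge\Gamma_{i-1}|x_{i-1}|/2\ge2|\xi_i|$. Lemma 2 then gives $|X_i|\le|X_{i-1}|\le1$.

*A candidate.* Choose $\nu_i=\operatorname{sign}X_{i-1}$, and put $\nu_{m+1}=+$ and $f_{m+1}=0$. For $i=m,m-1,\dots,1$, write $a=a_i^{\nu_i}$ and $b=b_i^{\nu_{i+1}}$, and define

$$v|_{\mathscr T_i}=G_i\big(\xi_i\mathbf 1_{j_i}+h_i|X_{i-1}|\mathbf 1_a-\nu_{i+1}f_{i+1}\mathbf 1_b\big),\qquad f_i=h_i\big(|X_{i-1}|-v(a)\big).\tag{13}$$

On $\mathscr T_0$, use the first formula without its middle term, and set $f_0=0$. Extend $v$ by $v(-p)=-v(p)$. The definitions give

$$A_iv=\xi_i\mathbf 1_{j_i}+f_i\mathbf 1_a-\nu_{i+1}f_{i+1}\mathbf 1_b,\qquad v(b)=X_i-\nu_{i+1}Z_if_{i+1}.\tag{14}$$

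We claim that

$$\tfrac3{20}|X_{i-1}|\le f_i\le|X_{i-1}|,\qquad v(a_i^\pm)\ge-\tfrac1{20}|X_{i-1}|.\tag{15}$$

We use downward induction, so that $0\le f_{i+1}\le|X_i|$. By Lemma 2(ii), the first and third sources in (13) together contribute at most

$$(|\xi_i|+f_{i+1})/\ell\le|X_{i-1}|/20$$

in absolute value to $v(a_i^\pm)$. The middle source contributes a positive amount, which proves the second part of (15). By the Sherman–Morrison formula and Lemma 2(i),

$$h_i\big(1-h_iG_i(a,a)\big)=\frac1{1+Z_{i-1}+A_i^{-1}(a,a)}\in\Big[\frac15,\frac45\Big].$$

The ratio $f_i/|X_{i-1}|$ differs from this number by at most $1/20$, which proves the first part.

*The diodes.* Since $v$ is odd, the two diodes with index $\nu$ in (9) have the same forward voltage $V_\nu=\nu v(b_{i-1}^\nu)-v(a_i^\nu)$. By (13) and (14),

$$V_{\nu_i}=|X_{i-1}|-Z_{i-1}f_i-v(a_i^{\nu_i})=f_i>0.$$

Lemma 2(i) gives $G_{i-1}(b_{i-1}^+,b_{i-1}^-)\le Z_{i-1}$. Together with (15), this yields

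$$\begin{aligned}V_{-\nu_i}&=-|X_{i-1}|+G_{i-1}(b_{i-1}^+,b_{i-1}^-)f_i-v(a_i^{-\nu_i})\\&\le-f_i-v(a_i^+)-v(a_i^-)<0.\end{aligned}$$

Thus two diodes of ring $i$ carry the current $f_i$, and the other two carry none. These are exactly the currents appearing in (14).

*The other edges.* Each of the three sources in (14) has size at most 1. By Lemma 2(i), $|v|\le5$ everywhere, $|v|\le3$ at pixels with a leak, and $v$ changes by at most 3 across each tree edge.

Across tree edges, and across edges to clean values other than $\pm100$, the difference in $w$ is at most 6. The difference in $u=w+v$ is therefore at most $9<\alpha$, so $\psi$ is the identity there. Since $|u|\le11$ on noisy pixels, the value of $\psi$ on edges to $\pm100$ is the same for $u$ as for $w$.

It now follows from (8), (14) and the balances of $w$ that all balances of $u$ vanish on $\mathscr T_i$. By oddness of $v$ and of the sources, they also vanish on $-\mathscr T_i$. Hence $u$ is a minimizer.

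No edge difference equals $\pm\alpha$, so $\mathscr F_\alpha$ is quadratic near $u$. Its Hessian there is positive definite because every $A_i$ is. By convexity, the minimizer is unique. Finally, $u_o=X_m$, and (12) completes the proof. □

## LOWER BOUND ANALYSIS

We return to the usual gray scale. Let $T_m$ be the map $x_0\mapsto x_m$ given by (6) with $\theta_i=-2^{-i}$. On $[-1,1]$ it has $2^m$ affine pieces of slope $\pm1$, and $|T_m|\le2^{-m}$.

**Lemma 4** *Let $\Phi$ be a quotient of polynomials of degree at most $d$, where $d\ge1$. If $x$ is uniform on $[-1,1]$, then*

$$\Pr\big(|\Phi(x)-T_m(x)|\le4^{-m}\big)\le40\,d\,2^{-m}.$$

*Proof:* Cut $[-1,1]$ at the zeros of the denominator and at the isolated solutions of $\Phi'=\pm\frac12$. This gives at most $6d$ intervals, on each of which either $|\Phi'|\ge\frac12$ or $|\Phi'|\le\frac12$.

The event requires $|\Phi|\le2^{1-m}$. It therefore occupies length at most $8\cdot2^{-m}$ in each interval of the first kind.

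Cut the other intervals again at the corners of $T_m$, obtaining at most $6d+2^m$ pieces. On each piece $|(\Phi-T_m)'|\ge\frac12$, so the event occupies length at most $4\cdot4^{-m}$. The total length is at most $76\,d\,2^{-m}$. □

**Theorem 2** *For every sufficiently large $n$, there are an 8-bit $n\times n$ instance and a noisy pixel $o$ with the following properties.*

*(i) Every piecewise affine selection of minimizers of $\mathscr F_\alpha$, $10\le\alpha\le12$, has at least $2^{n/(20\log n)}$ pieces.*

*(ii) Suppose that, for a set of $\alpha\in[10,12]$ of measure at least 1, the output of a method of type $(B,D,Q)$ after $k$ rounds is within $2^{-n}$ of the value of some minimizer at $o$. Then*

$$k\,(B+2\log D+3)+k^2\log Q\ \ge\ \frac{n}{20\log n}.\tag{16}$$

*In particular, if $B=O(\log n)$ and $D=n^{O(1)}$, then $k=\Omega(n/\log^2n)$ for $Q=1$, and $k=\Omega(\sqrt n/\log n)$ for $Q=n^{O(1)}$.*

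*Proof:* Use the construction with $\ell=\lfloor(n-1)/4\rfloor$, $m=\lfloor\ell/(4\log\ell)\rfloor$ and $\theta_i=-2^{-i}$, and pad the image with gray value 128. For large $n$,

$$m-8\ge\frac n{20\log n},\qquad2\delta\le\min\{4^{-m},\,2^{-m}/\ell\}.$$

Let $\alpha$ be uniform on $[10,12]$. Then $|x_{i-1}|$ is uniform on $[0,2^{1-i}]$, so (11) fails with probability at most $2m/\ell\le1/4$.

Suppose that (11) holds and that a number $z$ is within $2^{-n}$ of $u_o^*$. Lemmas 2 and 3 give

$$\Big|\frac{z-128}{\Gamma_m}-T_m(\alpha-11)\Big|\le\delta+2^{\ell-n}\le4^{-m}.$$

Now consider a family of $N$ rational functions of $\alpha$, each of degree at most $d$. Suppose that, with probability at least $1/2$, some member is within $2^{-n}$ of the value of a minimizer at $o$. Lemma 4 gives $1/4\le40Nd\,2^{-m}$, and hence

$$Nd\ge2^{m-8}.\tag{17}$$

Taking $d=1$ proves (i).

For (ii), call the list of bits and signs obtained by the method its *history*. Let $N_j$ be the number of histories that occur after $j$ rounds. By induction, for a fixed history, the state is a fixed vector of rational functions of $\alpha$ with a common denominator, all of degree at most $Q^j$.

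Fix a history and the next $B$ bits. The next signs are determined by the signs of this denominator and of at most $D$ polynomials in $\alpha$ of degree at most $DQ^j$. Disregarding zero polynomials, these have at most $(D^2+1)Q^j$ real roots in total. They therefore produce at most $2(D^2+1)Q^j+1\le5D^2Q^j$ sign vectors. Consequently,

$$N_k\le(5\cdot2^BD^2)^kQ^{k(k-1)/2}.$$

Applying (17) with $N=N_k$ and $d=Q^k$ and taking logarithms gives (16). □

The last theorem fixes $\alpha$ at the value used in [5]. We use three published facts:

- evaluation of Boolean circuits made of NOR gates is P-complete [19];
- inversion of integer matrices, iterated multiplication and integer division are in NC, the class of problems solvable in polylogarithmic parallel time with polynomially many processors [19, 20];
- convex quadratic programs with rational data can be solved exactly in polynomial time [21].

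**Theorem 3** *Given an 8-bit instance and a noisy pixel $o$, it is P-complete under NC reductions to decide whether every minimizer of $\mathscr F_{10}$ satisfies $u_o>128$. Hardness holds on instances with a unique minimizer.*

*Proof:* Since $\varphi_\alpha(t)=\min_z\{(t-z)^2/(2\alpha)+|z|\}$, minimizing (1) is a convex quadratic program. Comparing its optimal values with and without the constraint $u_o\le128$ shows membership in P.

For hardness, take a circuit with gates $1,\dots,N$, where we may assume that $N$ is large. Each gate has at most two predecessors, all of smaller index, and is true exactly when none of them is true. Constant inputs are built from gates without predecessors.

Put $\omega_i=100^{-i}$, and let $\lambda_i$ be the sum of $\omega_k$ over the successors $k$ of $i$. Let $n_{ik}$ count the predecessors of $k$, omitting false gates of index less than $i$. Define

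$$z_i=\sum_{k\ge i}n_{ik}\omega_k.$$

The number $z_1$ depends only on the wiring, and gate $i$ is true exactly when $n_{ii}=0$. Write $z_i=n_{ii}\omega_i+z'$, so that $\lambda_i\le z'\le\omega_i/40$. Then $z_{i+1}=z'$ if $n_{ii}=0$, and $z_{i+1}=z'-\lambda_i$ otherwise.

For $0\le\lambda\le\omega/40$, direct calculation gives

$$S_{\omega,\lambda}(z):=\Big|\,\big|z-\tfrac\omega4\big|-\tfrac{\omega+\lambda}2\Big|-\tfrac\omega4-\tfrac\lambda2=\begin{cases}z,&0\le z\le\omega/40,\\z-\omega-\lambda,&z\ge\omega.\end{cases}$$

In both cases, both absolute values are at least $\omega/5$. Checking $n_{ii}=0,1,2$ shows that

$$z_{i+1}=S_{\omega_i,0}\big(S_{\omega_i,\lambda_i}(z_i)\big).$$

At $\alpha=10$ we have $x_0=-1$, so $z_1=|x_0|+(z_1-1)$. Merging consecutive additions now gives a recursion (6) with $m=4N-3$ and $x_m=z_N-\omega_N/2$. Here $|\theta_1|\le2$. Each later absolute value belongs to some gate $i$, is at least $\omega_i/5$, and is followed by a constant of modulus at most $\omega_i$.

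With $\ell=N^2$, conditions (5) and (11) therefore hold, and $|x_m|\ge\omega_N/2>\delta$. By Lemma 3, the minimizer is unique, and $u_o^*>128$ exactly when gate $N$ is false.

It remains to compute the image in NC. Join $\mathscr T_0,\dots,\mathscr T_i$ by ordinary edges from $b_{k-1}^+$ to $a_k^+$, and form the Laplacian of this tree with its leaks. Its Schur complement on $\mathscr T_i$ is $G_i^{-1}$ for $\nu_i=+$. Hence all the $G_i$ are obtained in parallel by inverting integer matrices. The numbers $U_k$ come from powers of a $2\times2$ matrix. The $\Gamma_i$, the $\xi_i$ and the tail values then require only sums, products and divisions. □

**Remark 1** The noise set above can be produced by the first phase. Corrupt its pixels to 0 and 255 in a checkerboard pattern. Every noisy pixel has a clean diagonal neighbor, so its value occupies less than half of any centered square window of side at least 3. The median of such a window therefore differs from that value. All clean values lie in $[28,228]$, so the detector of [1] returns exactly $\mathscr N$ whenever these windows fit in the image.

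**Remark 2** For large $n$, Lemma 1 shows that $\|\nabla\mathscr F_\alpha(u)\|\le2^{-2n}$ implies $\operatorname{dist}(u,\mathscr S)\le2^{-n}$. Thus Theorem 2 also bounds the number of rounds needed to meet this gradient tolerance. Moreover, $\varphi_\alpha(t)=\frac\alpha{10}\varphi_{10}(10t/\alpha)$, so varying $\alpha$ amounts to keeping $\alpha=10$ and varying the contrast of the image.

**Remark 3** Let $B=O(\log n)$ and $D=n^{O(1)}$, and let $\varepsilon$ denote the accuracy. For $Q=1$, Theorem 2 excludes every iteration bound $(\log n)^{O(1)}(\log(1/\varepsilon))^{\zeta}$ with $\zeta<1$. For $Q=n^{O(1)}$, it excludes every bound polynomial in $\log n+\log\log(1/\varepsilon)$. Such a bound would result from quadratic convergence after a polylogarithmic initial phase. The theorem does not exclude fast convergence after an initial phase of length polynomial in $n$.

## CONCLUSION

For $10\le\alpha\le12$, the convergence theorem of Gao and Wu improves on the Huber functional to a linear rate with factor $1-\Theta(c^{-2})$. No choice of their parameter $r$ improves this worst-case order. A single 8-bit image can force exponentially many pieces in the solution path, and with them the lower bound (16) for preconditioned and Newton-type methods.

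The constructions use adversarial noise sets, and Theorems 2 and 3 concern exact or exponentially accurate minimization. They make no claim about random noise or visual quality. It remains open whether the exponent $n/\log n$ can be increased, and whether the bound for rational updates can be raised to match that for affine updates.
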